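# Does the Search for a Less Discriminatory Algorithm Ever End?

Claude

*Autonomous unpublished manuscript*

## Abstract

Disparate impact doctrine exposes a firm to liability when a less discriminatory algorithm (LDA) would serve its business equally well. Recent work suggests that firms can meet this standard if alternatives come from a comparable model class and must reduce disparity by some minimum amount $\epsilon$. That analysis considers one protected group. We ask what happens when many overlapping groups are protected and an alternative must help one without harming the others.

We find that the search always ends. If each group is at least a $\beta$ fraction of the population, every sequence of LDAs stops within $(C/\beta)^{1/\epsilon}$ steps, however many groups and models there are. The exponent $1/\epsilon$ is exactly right. The search can go on forever, however, if courts overlook even exponentially small harms. Finding a model in the class that has no LDA takes $(1/\beta)^{\Theta(1/\epsilon)}$ labeled examples in the worst case, even when training and auditing take polynomially many. Finally, we show that a firm that may splice models together needs only polynomially many rounds and examples.

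## 1 Introduction

A plaintiff in a disparate impact case can overcome a business necessity defense by identifying a practice that works as well and produces a smaller disparity. Because predictive models with similar accuracy can differ in whom they select, scholars have argued that firms should look for such alternatives themselves [2]. Skeptics reply that this duty has no end: whatever model a firm adopts, someone may find another (see the discussion in [13]).

Laufer, Raghavan, and Barocas [17] offer a two-part answer. They argue that alternatives should be held to a standard of reasonableness, which is most easily met by staying in the firm's model class. They also argue that once improvements below a *de minimis* level $\epsilon$ are disregarded, the obstacles to a sufficient search are weak. With one protected group, it is at least clear that the search ends, since a single disparity can fall by $\epsilon$ only $O(1/\epsilon)$ times.

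**Open challenges with many groups.** The law protects many groups at once, and these groups overlap. Work on algorithmic fairness goes further and considers very large families of subgroups [14, 15]. If each group's claim is judged in isolation, two groups with opposing interests can undo each other's remedies indefinitely. The natural repair is to require that an alternative leave the other groups no worse off.

Three questions remain. First, how long can a sequence of such alternatives be? Summing the disparities gives a bound that grows with the number of groups, which says little about rich families. Second, courts work with finite data and must overlook harms too small to detect. Does a model with no LDA still exist? Third, how much data does a firm need to find one?

**What we do in this paper.** We answer all three questions.

- In Section 3, we show that the longest sequence of LDAs has length $(1/\beta)^{(1\pm o(1))/\epsilon}$ as the minimum group size $\beta$ tends to zero. The reciprocal of this quantity is the largest harm that a court can overlook while still guaranteeing that the search ends.
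- In Section 4, we show that a firm confined to a model class may need $(1/\beta)^{(2-o(1))/\epsilon}$ labels to find an accurate model with no LDA. The exponent is again tight, and the bound applies to every learning algorithm.
- In Section 5, we show that the exponential cost disappears if the firm may splice together the models presented to it. It also disappears if the firm only needs each particular group to be unlikely to have a claim.

Together, these results give an exponential gap in sample complexity between searching within a model class and searching over combinations of its members.

### 1.1 Related Literature

**Less discriminatory alternatives.** Gillis et al. [11] search for LDAs among linear classifiers, Auerbach et al. [1] test whether a model can be improved, and Cen et al. [4] extrapolate the accuracy-disparity frontier from small models. The work closest to our question is that of Hays et al. [13], who certify that further random retraining is unlikely to improve a single objective. We ask when no alternative remains for any group.

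**Learning with many groups.** Subgroup auditing [15], multicalibration [6, 14], and multi-group learning [19, 22] all have sample complexity polynomial in $1/\epsilon$ and logarithmic in the number of groups. Pareto and lexicographic fairness have been studied for an explicit list of groups [7, 18]. Our tolerance for small harms is related to Geoffrion's proper efficiency [10]. The bias bounties of Globus-Harris et al. [12] inspired our splicing procedure. Their process ends because each patch lowers overall error. An LDA need not change overall error, so we need a different measure of progress.

**Mathematical tools.** A sequence of LDAs contains a copy of the greater-than matrix. Classical Hilbert-space bounds for that matrix [9, 16] limit its length to $\exp(O(1/(\epsilon\sqrt\beta)))$. To obtain the right answer, which is polynomial in $1/\beta$, we use a property of the Hilbert transform due to Boole [3] and Stein and Weiss [21]. Our construction adapts the binary counters of continual data release [5, 8] and the familiar idea of comparing numbers by hashing their prefixes. Theorem 5 uses the connection between generalization and stability [20].

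## 2 Defining the LDA with Many Groups

**Population and classifiers.** An applicant has features $x$ in a finite set, a label $y\in\{0,1\}$, and membership in any number of groups. There is a finite family $\mathcal G$ of protected groups and a reference group, denoted $0$. Each of these groups has probability at least $\beta$. We place no limit on the number of groups or on how they overlap.

A classifier $h$ maps features to $\{0,1\}$. It has no other access to group membership. A model class $\mathcal H$ is a set of classifiers.

**Disparity and utility.** Let $\mathtt{SR}_g(h)=\mathbf E[h(x)\mid g]$. The disparity against group $g$ is
$$\Delta_g(h)=\mathtt{SR}_0(h)-\mathtt{SR}_g(h).$$
We take utility to be accuracy, $U(h)=\mathbf P[h(x)=y]$, and write $U^*=\max_{h\in\mathcal H}U(h)$. The parameters $\alpha,\beta,\delta,\epsilon$ all lie in $(0,1)$.

**Definition 1.** A classifier $h'$ is an *$(\epsilon,\eta)$-LDA* to $h$ if

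1. $U(h')\ge U(h)-\eta$;
2. $\Delta_g(h')\le\Delta_g(h)+\eta$ for every $g\in\mathcal G$; and
3. $\Delta_g(h')\le\Delta_g(h)-\epsilon$ for some $g\in\mathcal G$.

A group satisfying the third condition has a *claim* against $h$. An *$(\epsilon,\eta)$-chain of length $L$* is a sequence $h_0,\dots,h_L$ in which each classifier is an $(\epsilon,\eta)$-LDA to the one before it.

Here $\epsilon$ is the smallest improvement that counts, and $\eta\ge0$ is the largest harm that is overlooked. Like Hays et al. [13], we use signed disparities. These agree with absolute disparities whenever protected groups are selected no more often than the reference group. That holds in all of our hard instances, so our lower bounds apply under either convention.

## 3 Mathematical Limits

One might expect that with enough groups a chain could be arbitrarily long, each step helping a group that has not yet been helped. This is not so.

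**Theorem 1.** *Let $\Lambda=(6000/\beta)^{1/\epsilon}$. If $\eta\le 1/(8\Lambda)$, then every $(\epsilon,\eta)$-chain has length at most $\Lambda$.*

For intuition, follow one applicant's decisions along the chain. Compare the decisions shortly after step $t$ with those shortly before it, and add up these comparisons over all time scales. Members of the group helped at step $t$ gain $\epsilon$ on average at each scale, for a total of about $\epsilon\ln L$. But no sequence of binary decisions has a total above $z$ at more than roughly an $e^{-z}$ fraction of times. Since the groups have size at least $\beta$, we must have $L^{-\epsilon}\gtrsim\beta$.

The bound cannot be substantially improved.

**Theorem 2.** *Let $\beta\le1/8$ and $\epsilon\le1/9$. There is an integer $L=L(\epsilon,\beta)\ge7$ with*
$$L\ge(1/\beta)^{1/(18\epsilon)},\qquad\text{and}\qquad L\ge(1/\beta)^{(1-o(1))/\epsilon}\ \text{ as }\beta\to0,$$
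*for which the following hold.*

*(a) Some population with $L$ protected groups has an $(\epsilon,0)$-chain of length $L$.*

*(b) Some population with $L$ protected groups has a class of $L$ equally accurate models, each of which has an $(\epsilon,1/L)$-LDA in the class.*

Both proofs are in Appendix A.

**Implications.** Read exactly, the doctrine always has a stopping point. That guarantee is fragile, though. Let every protected group be one eighth of the population, and let $\epsilon$ be one percentage point. Our construction then gives a cycle of LDAs in which no step harms any group by as much as $2^{-49}$. A court that overlooks harms of this size finds every model in the class unlawful.

The exponential regime requires a rich family of groups. With $k$ groups, an $(\epsilon,0)$-chain has length at most $2k/\epsilon$. Theorems 1 and 2 identify the point at which this growth in $k$ stops.

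## 4 Statistical Hardness

A firm need not walk along a chain. If it knew the population exactly, it could minimize the sum of disparities among its most accurate models. We now show that with sampled data there is no such shortcut.

Call a classifier *safe* if its utility is at least $U^*-\alpha$ and it has no $(\epsilon,0)$-LDA in $\mathcal H$. This standard is generous to the firm, which may give up $\alpha$ in utility while the plaintiff receives no tolerance. Following [17], we distinguish labeled examples from unlabeled ones, which record only features and group memberships.

**Theorem 3.**

*(a) There is an algorithm that outputs a safe model in $\mathcal H$ with probability at least $1-\delta$, using*
$$n=O\!\left(\frac{(12000/\beta)^{2/\epsilon}}{\alpha^2}\,\log\frac{2|\mathcal H||\mathcal G|}{\delta}\right)$$
*labeled examples and $O(n/\beta)$ unlabeled examples.*

*(b) Let $\alpha\le1/16$, and let $\epsilon,\beta,L$ be as in Theorem 2. There are a class of $L+1$ models and two populations, each with $L$ protected groups, with the following property. Any algorithm that outputs a model in the class from at most $L^2/(3100\alpha^2)$ labeled examples fails to be safe, with probability at least $1/3$, on one of the populations. This holds even if it knows the joint distribution of features and groups.*

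The proof is in Appendix B. In the hard instance, utility drifts downward along a long chain, so the firm cannot afford to go to the end. It must stop just before a step that lowers utility. But the steps that lower utility are almost indistinguishable from those that raise it.

**Implications.** In this instance $\log|\mathcal H|$ and $\log|\mathcal G|$ are $O(\epsilon^{-1}\log(1/\beta))$. Polynomially many examples therefore suffice to train an accurate model and to audit every model for every group. A *de minimis* threshold and a manageable model class do not, by themselves, put compliance within a firm's reach.

## 5 Efficient Searches

Theorem 3 concerns a firm that stays within its class and rules out all claims at once. Dropping either requirement makes the problem polynomial.

### 5.1 Splicing Models

The usual remedy is to adopt the plaintiff's alternative. Suppose the firm may adopt only part of it. For a set $A$ of feature values, let $h^A$ be the classifier that follows the alternative $h'$ on $A$ and the current model $h$ elsewhere. Write $\Delta_g(A)$ for the disparity of the classifier that selects exactly $A$. Set
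$$\rho=\frac{\alpha\beta\epsilon}{16},\qquad \eta=\frac{\alpha\beta^3\epsilon^5}{2^{14}}.$$

The firm keeps a list of pairs $(C_1,g_1),\dots,(C_k,g_k)$, initially empty. The $C_i$ are disjoint sets of feature values and the $g_i$ are groups. It scores classifiers by
$$\Psi(h)=U(h)+\rho\sum_{i=1}^k\bigl(1-\Delta_{g_i}(h)\bigr)^2 .$$

**Splicing procedure.** Start with any classifier $h=h^0$. When group $g$ presents a claim based on an $(\epsilon,\eta)$-LDA $h'$:

1. Let $E_+=\{h=0,h'=1\}$ and $E_-=\{h=1,h'=0\}$.
2. For each set $A$ of the form $C_i\cap E_+$ or $C_i\cap E_-$, form the candidates $h^A$ and $h^{A^c}$.
3. If some candidate raises $\Psi$ by at least $\eta$, adopt it.
4. Otherwise keep $h$, remove $E_+\cup E_-$ from every $C_i$, and append $(E_+,g)$ and $(E_-,g)$ to the list.

**Theorem 4.**

*(a) At most $3/\eta$ claims can be presented to the splicing procedure, even if plaintiffs may use arbitrary classifiers. Throughout, $U(h)\ge U(h^0)-\alpha$.*

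*(b) There is an algorithm that outputs a safe classifier with probability at least $1-\delta$, using*
$$\operatorname{poly}\!\left(\tfrac1\alpha,\tfrac1\beta,\tfrac1\epsilon\right)\cdot\log\frac{2|\mathcal H||\mathcal G|}{\delta}$$
*examples. The classifier is a Boolean circuit of size $\operatorname{poly}(1/\alpha,1/\beta,1/\epsilon)$ applied to the predictions of models in $\mathcal H$.*

The proof, in Appendix C, relies on $\Psi$ being convex in the disparities. If an alternative substantially changes how $g_i$ is treated inside $C_i$, then one of two complementary splices raises the score. If it does not, the new plaintiff has found a part of the population that matters to its own group and matters little to the earlier ones. Only $O(1/(\beta\epsilon))$ such parts fit in the population.

### 5.2 One Plaintiff at a Time

A firm may have good reasons, such as interpretability, to stay within its class. It can still make every particular claim unlikely.

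**Theorem 5.** *Let $M=\lceil36/(\beta\epsilon^2\delta^2)\rceil$ and $\eta=\alpha\epsilon/(12M)$. There is a distribution over models in $\mathcal H$, all of utility at least $U^*-\alpha$, under which each group has probability at most $\delta$ of having a claim based on an $(\epsilon,\eta)$-LDA in $\mathcal H$.*

The proof, also in Appendix C, draws a random panel of groups and optimizes for that panel. A claim by a fresh group would mean that adding one member to the panel changes the outcome substantially, which can happen only rarely.

## 6 Conclusion

With many protected groups, the search for a less discriminatory algorithm ends, and we have determined how long it can take. Within a fixed model class, the number of steps, the precision required of courts, and the data required of firms can all be exponential in $1/\epsilon$. All three become polynomial when the firm may combine models. A court that limits the complexity of plaintiffs' alternatives therefore has a reason not to impose the same limit on remedies.

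Our results have limits. The hard instances are worst-case constructions, and we do not claim that they describe typical applicant pools. The upper bounds concern signed disparities. Splicing ends at a model that cannot be improved, but that model need not be better than the starting model for every group. We also leave open what happens when both parties may deploy lotteries over a class but may not splice.

## References

[1] E. Auerbach, A. Liang, K. Okumura, and M. Tabord-Meehan. Testing the fairness-accuracy improvability of algorithms. arXiv:2405.04816.

[2] E. Black, J. L. Koepke, P. Kim, S. Barocas, and M. Hsu. Less discriminatory algorithms. *Georgetown Law Journal* 113, 2024.

[3] G. Boole. On the comparison of transcendents, with certain applications to the theory of definite integrals. *Philosophical Transactions of the Royal Society* 147, 1857.

[4] S. H. Cen et al. Audits under resource, data, and access constraints: Scaling laws for less discriminatory alternatives. arXiv:2509.05627.

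[5] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM TISSEC* 14, 2011.

[6] N. Collina, J. Lu, G. Noarov, and A. Roth. The sample complexity of multicalibration. arXiv:2604.21923.

[7] E. Diana, W. Gill, I. Globus-Harris, M. Kearns, A. Roth, and S. Sharifi-Malvajerdi. Lexicographically fair learning: Algorithms and generalization. *FORC*, 2021.

[8] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

[9] J. Forster, N. Schmitt, H. U. Simon, and T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning* 51, 2003.

[10] A. M. Geoffrion. Proper efficiency and the theory of vector maximization. *Journal of Mathematical Analysis and Applications* 22, 1968.

[11] T. Gillis, V. Meursault, and B. Ustun. Operationalizing the search for less discriminatory alternatives in fair lending. *FAccT*, 2024.

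[12] I. Globus-Harris, M. Kearns, and A. Roth. An algorithmic framework for bias bounties. *FAccT*, 2022.

[13] C. Hays, B. Laufer, S. Barocas, and M. Raghavan. Statistical guarantees in the search for less discriminatory algorithms. arXiv:2512.23943.

[14] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

[15] M. Kearns, S. Neel, A. Roth, and Z. S. Wu. Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. *ICML*, 2018.

[16] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica* 34, 1970.

[17] B. Laufer, M. Raghavan, and S. Barocas. What constitutes a less discriminatory algorithm? arXiv:2412.18138.

[18] N. Martinez, M. Bertran, and G. Sapiro. Minimax Pareto fairness: A multi objective perspective. *ICML*, 2020.

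[19] P. Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916.

[20] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *JMLR* 11, 2010.

[21] E. M. Stein and G. Weiss. An extension of a theorem of Marcinkiewicz and some of its applications. *Journal of Mathematics and Mechanics* 8, 1959.

[22] C. Tosh and D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*, 2022.

## Appendix A. Supplementary Materials on Mathematical Limits

### A.1 Proof of Theorem 1

We begin with a classical fact [3, 21], whose short proof we include. Here $|\cdot|$ denotes the Lebesgue measure of a set.

**Lemma 1.** *Let $E$ be a finite union of bounded intervals, and let $H(t)=\mathrm{p.v.}\int_E\frac{ds}{s-t}$. For $z>0$, each of the sets $\{H>z\}$ and $\{H<-z\}$ has measure at most $2|E|/(e^z-1)$.*

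*Proof.* Let the intervals have endpoints $a_1<b_1<a_2<b_2<\cdots$. Then $e^{H(t)}=|R(t)|$, where
$$R(t)=\prod_i\frac{t-b_i}{t-a_i}=1-f(t),\qquad f(t)=\sum_i\frac{c_i}{t-a_i}.$$
The coefficients $c_i=(b_i-a_i)\prod_{j\ne i}\frac{a_i-b_j}{a_i-a_j}$ are positive. Expanding at infinity gives $\sum_ic_i=|E|$.

Fix $u>0$. Since $f$ decreases between its poles, $\{f>u\}$ is a disjoint union of intervals $(a_i,r_i)$, where the $r_i$ are the solutions of $f=u$. Clearing denominators and comparing coefficients gives $\sum_ir_i=\sum_ia_i+|E|/u$. So $|\{f>u\}|=|E|/u$, and symmetrically $|\{f<-u\}|=|E|/u$.

Since $H>z$ implies $|f|>e^z-1$, the first bound follows. Reflecting $E$ gives the second. ∎

We will also use the following calculation. If $\mathbf P[Z>z]\le A/(e^z-1)$ for all $z>0$, then
$$\mathbf EZ\le\ln(1+A)+\int_{\ln(1+A)}^\infty\frac{A\,dz}{e^z-1}=\ln(1+A)+A\ln(1+1/A)\le\ln\bigl(e(1+A)\bigr).\tag{1}$$

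It suffices to show that a chain of length $L\ge1$ with $\eta L\le1/4$ has $L\le\Lambda$. Indeed, a chain longer than $\Lambda$ could be truncated to length $\lfloor\Lambda\rfloor+1\le2\Lambda$, and would then satisfy $\eta L\le1/4$.

Put $N=L+1$, and let $t$ be uniform on $(0,L)$. Let $g(t)$ be a group whose disparity falls by at least $\epsilon$ between $h_{\lfloor t\rfloor}$ and $h_{\lceil t\rceil}$. Define
$$I(t)=\int_0^N\frac{\Delta_{g(t)}(h_{\lfloor t\rfloor})-\Delta_{g(t)}(h_{\lfloor s\rfloor})}{s-t}\,ds .$$

**Claim 1.** $\mathbf E I(t)\ge\epsilon\ln L-\ln2$.

*Proof.* No step raises a disparity by more than $\eta$. For $s>\lceil t\rceil$, the numerator also includes the step that lowers $\Delta_{g(t)}$ by $\epsilon$. Hence
$$I(t)\ge\epsilon\ln\frac{N-t}{\lceil t\rceil-t}-\eta\int_0^N\frac{|\lfloor s\rfloor-\lfloor t\rfloor|}{|s-t|}\,ds.$$
We have $\mathbf E\ln(N-t)\ge\ln L-1$ and $\mathbf E\ln(\lceil t\rceil-t)=-1$. So the first term has mean at least $\epsilon\ln L$.

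In the second term, $|\lfloor s\rfloor-\lfloor t\rfloor|$ counts the integers $i\in\{1,\dots,L\}$ between $s$ and $t$. For each such $i$,
$$\int_0^i\!\int_i^N\frac{ds\,dt}{s-t}=N\ln N-i\ln i-(N-i)\ln(N-i)\le N\ln2 .$$
Sum over $i$ and over both orders of $s$ and $t$, and divide by $L$. The second term then has mean at most $2\eta N\ln2\le4\eta L\ln2\le\ln2$. ∎

**Claim 2.** $\mathbf EI(t)\le\ln(400e^2/\beta)$.

*Proof.* For each $x$, let $E_x=\{s\in[0,N):h_{\lfloor s\rfloor}(x)=1\}$, and let $H_x$ be the corresponding function in Lemma 1. By the definition of disparity,
$$I(t)=\Delta_{g(t)}(h_{\lfloor t\rfloor})\ln\frac{N-t}{t}+\mathbf E_x[H_x(t)\mid g(t)]-\mathbf E_x[H_x(t)\mid 0].$$
The first term has mean at most $\frac1L\int_0^N\left|\ln\frac{N-t}t\right|dt=\frac{2N\ln2}{L}\le\ln16$.

For fixed $x$, Lemma 1 bounds both $\mathbf P_t[H_x(t)>z]$ and $\mathbf P_t[H_x(t)<-z]$ by $4/(e^z-1)$. Since $\mathbf P[x\mid g]\le\mathbf P[x]/\beta$ for every group, drawing $x$ from $g(t)$ multiplies the first bound by at most $1/\beta$. By (1), the second term has mean at most $\ln(5e/\beta)$.

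The reference group does not depend on $t$. So by (1) the last term, including its sign, has mean at most $\ln(5e)$. Adding the three bounds proves the claim. ∎

The two claims give $\epsilon\ln L\le\ln(800e^2/\beta)\le\ln(6000/\beta)$, which proves the theorem. ∎

### A.2 Proof of Theorem 2

**Building a population.** Fix integers $q\ge2$, $w\ge1$, and $D\ge3w$. Let
$$L=2^D-1,\qquad\gamma=\Bigl(1-\frac1q\Bigr)\frac wD .$$
Identify the numbers $0,\dots,L$ with $D$-bit strings, where position $1$ is the most significant.

Half of the population is the reference group. An applicant in the other half has independent uniform features
$$r\in\{1,\dots,D\},\qquad b\in\{0,1\}^D,\qquad a\in\mathbb Z_q,\qquad(v_0,\dots,v_D)\in\mathbb Z_q^{D+1}.$$
Let $W$ consist of $w$ cyclically consecutive positions starting at $r$, and let $P=\{1,\dots,r-1\}\setminus W$. For a string $t$, define
$$\psi(t)=v_0+\sum_{i\in P}v_it_i\pmod q.$$
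For $t=0,\dots,L-1$, the applicant belongs to the protected group $G_t$ if $b$ agrees with $t$ on $W$ and $a=\psi(t)$. Each group has probability $1/(2q2^w)$. Conditioning on membership leaves $(r,v)$ uniform.

**Building the models.** For $s=0,\dots,L$, define $h_s$ on this half of the population as follows. Let $j$ be the smallest position in $W$ at which $b$ and $s$ differ.

- If $j$ exists and $s_j=1$, select the applicant exactly when $j<r$ or $a=\psi(s)$.
- Otherwise, select the applicant exactly when $a=0$.

**Lemma 2.** $\mathtt{SR}_{G_t}(h_s)=1/q+\gamma\,\mathbf 1[t<s]$.

*Proof.* Condition on $r$ and on membership in $G_t$. Then $j$ is the smallest position in $W$ at which $t$ and $s$ differ. Under the second rule, the applicant is selected with probability $1/q$, because $a=\psi(t)$ is uniform.

Suppose the first rule applies. If $j<r$, then every position before $j$ lies in $W$. If $j\ge r$, then the positions before $j$ that lie outside $W$ are exactly those in $P$. So $j$ is the first position overall at which $t$ and $s$ differ if and only if $j<r$ or the two strings agree on $P$. In that case the applicant is always selected. In the remaining case, $\psi(t)-\psi(s)$ is uniform, and the applicant is selected with probability $1/q$.

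The conditional selection rate is thus $1$ when $t<s$ and their first difference lies in $W$, and $1/q$ otherwise. Each position lies in $W$ with probability $w/D$. ∎

**Choosing the parameters.** We require $2q2^w\le1/\beta$ and $\gamma(1-1/L)\ge\epsilon$.

One valid choice is $q=2$, $w=\lfloor\log_2\frac1{4\beta}\rfloor$, and $D=\lfloor\frac w{3\epsilon}\rfloor$. Here $D\ge3w$, $L\ge7$, and $\gamma(1-1/L)\ge\frac12\cdot3\epsilon\cdot\frac67\ge\epsilon$. Moreover $w\ge\frac14\log_2\frac1\beta$, $D\ge\frac w{4\epsilon}$, and $L\ge2^{0.9D}$. So $L\ge(1/\beta)^{1/(18\epsilon)}$.

For sufficiently small $\beta$, another valid choice is $q=\lceil\ln\frac1\beta\rceil$, $w=\lfloor\log_2\frac1{2q\beta}\rfloor$, and $D=\lfloor(1-\frac2q)\frac w\epsilon\rfloor$. Here $L\ge q$, so $\gamma(1-1/L)\ge(1-2/q)w/D\ge\epsilon$. This choice gives $L=(1/\beta)^{(1-o(1))/\epsilon}$. We use whichever valid choice gives the larger $L$.

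**Completing the proof.** Let all labels be fair coin flips, so that all models are equally accurate.

For (a), let every model select the whole reference group. By Lemma 2, moving from $h_s$ to $h_{s+1}$ lowers the disparity against $G_s$ by $\gamma$ and changes no other disparity.

For (b), let $h_s$ select a fraction $1-\gamma+\gamma s/L$ of the reference group. These fractions are rational, so a uniform feature with finitely many values suffices. Then
$$\Delta_{G_t}(h_s)=1-\gamma-\frac1q+\gamma\Bigl(\frac sL-\mathbf 1[t<s]\Bigr)\ge0 .$$
Each step lowers one disparity by $\gamma(1-1/L)\ge\epsilon$ and raises the others by $\gamma/L\le1/L$. Finally, $h_L$ has the same disparities as $h_0$. So the models $h_0,\dots,h_{L-1}$ form a cycle of $(\epsilon,1/L)$-LDAs. ∎

The numerical example in Section 3 takes $q=2$, $w=1$, and $D=49$.

## Appendix B. Supplementary Materials on Statistical Hardness

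We estimate utility from the labeled sample and disparities from the unlabeled sample. An *empirical* LDA is one that satisfies Definition 1 for these estimates.

**Lemma 3.** *Fix a finite set $\mathcal F$ of classifiers and $\eta\in(0,1)$. With $n=O(\eta^{-2}\log(2|\mathcal F||\mathcal G|/\delta))$ labeled examples and $O(n/\beta)$ unlabeled examples, the following hold with probability at least $1-\delta$. Every group makes up at least $\beta/2$ of the unlabeled sample, and every utility and disparity of a classifier in $\mathcal F$ is estimated to within $\eta/2$. In particular, within $\mathcal F$, every true $(\epsilon,0)$-LDA is an empirical $(\epsilon-\eta,\eta)$-LDA.*

*Proof.* Apply a Chernoff bound to each group's count. Apply Hoeffding's inequality to each utility, and to each selection rate conditionally on the group's count. Then take a union bound. ∎

### B.1 Proof of Theorem 3(a)

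Let $\ell=\ln(12000/\beta)$, $\Lambda_1=e^{\ell/\epsilon}$, and $\eta=\alpha/(24\Lambda_1)$. Apply Lemma 3 to $\mathcal H$. Start from the model with the highest empirical utility, and move to an empirical $(\epsilon-\eta,\eta)$-LDA in $\mathcal H$ as long as one exists.

Since $\Lambda_1\ge\ell^2/(2\epsilon^2)$, we have $\eta\le\epsilon/2$ and
$$\frac{\ell}{\epsilon-\eta}-\frac\ell\epsilon\le\frac{2\eta\ell}{\epsilon^2}\le1.$$
The bound of Theorem 1, with parameters $\epsilon-\eta$ and $\beta/2$, is therefore at most $3\Lambda_1$. The proof of that theorem uses only disparities, so it applies to the unlabeled sample. Hence the process stops within $3\Lambda_1$ steps.

The final model has true utility at least $U^*-3\Lambda_1\eta-\eta\ge U^*-\alpha$. By Lemma 3, it has no true $(\epsilon,0)$-LDA in $\mathcal H$. ∎

### B.2 Proof of Theorem 3(b)

Use the groups and models of Lemma 2, with fair-coin labels on that half of the population. Put $\tau=2\alpha/L$. For $\theta\in\{-1,+1\}$, divide the reference group into three parts.

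- The first has probability $1/4$ and fair-coin labels. Every model selects it.
- The second has probability $1/8$ and independent uniform features $j\in\{1,\dots,L\}$ and $c\in\{0,1\}$. Here $y=c$ with probability $\frac12+8\alpha$. Model $h_s$ predicts $c$ if $j>s$, and $1-c$ otherwise.
- The third has probability $1/8$ and a uniform feature $c\in\{0,1\}$. Here $y=c$ with probability $\frac12+8\theta\tau$. Model $h_s$ predicts $c$ if $s$ is odd, and $1-c$ otherwise.

The distribution of features and groups does not depend on $\theta$. Every model selects $3/4$ of the reference group. So all disparities are nonnegative, and each step from $h_s$ to $h_{s+1}$ lowers one of them by $\gamma\ge\epsilon$ without changing the rest. The utilities are
$$U(h_s)=\tfrac12+\alpha-\tau s-\theta\tau(-1)^s .$$

The model $h_L$ is never safe, because $U(h_0)-U(h_L)\ge2\alpha-2\tau>\alpha$. If $s<L$ and $(-1)^s=\theta$, then $U(h_{s+1})=U(h_s)+\tau$, so $h_s$ is not safe either. No model is therefore safe in both populations.

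Since $8\tau\le1/4$, the Kullback–Leibler divergence between the populations is at most
$$\frac18\cdot\frac{(16\tau)^2}{\frac14-64\tau^2}\le171\tau^2 .$$
By Pinsker's inequality, samples of size $n\le L^2/(3100\alpha^2)$ are at total variation distance at most $\sqrt{171n\tau^2/2}\le1/3$. The algorithm's two probabilities of success thus sum to at most $4/3$, so one of them is at most $2/3$. ∎

## Appendix C. Supplementary Materials on Efficient Searches

### C.1 Proof of Theorem 4

**Part (a).** Let $K=4/(\beta\epsilon)$, so that $4\rho K=\alpha$. Define
$$\Phi=\sum_{i=1}^k|\Delta_{g_i}(C_i)| .$$
Both $\mathbf P[C_i\mid0]$ and $\mathbf P[C_i\mid g_i]$ lie between $0$ and $\mathbf P[C_i]/\beta$. As the $C_i$ are disjoint, $\Phi\le1/\beta$.

**Claim 3.** *If $k\le K$ and the procedure reaches step 4, then $\Phi$ increases by at least $\epsilon/2$.*

*Proof.* Fix a set $A=C_i\cap E_\pm$. Put $v=h^A-h$ and $v'=h^{A^c}-h$. Then $v=\pm\mathbf 1_A$ and $v+v'=h'-h$. Extend each $\Delta_g$ linearly to real-valued functions, and let $a_j=1-\Delta_{g_j}(h)\in[0,2]$. Since $U$ is affine,
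$$\begin{aligned}
\Psi(h^A)+\Psi(h^{A^c})-2\Psi(h)
&=U(h')-U(h)-2\rho\sum_ja_j\Delta_{g_j}(h'-h)+\rho\sum_j\bigl(\Delta_{g_j}(v)^2+\Delta_{g_j}(v')^2\bigr)\\
&\ge-\eta-4\rho k\eta+\rho\,\Delta_{g_i}(A)^2 .
\end{aligned}$$
Neither candidate was adopted, so the left side is less than $2\eta$. Since $4\rho k\le1$, we obtain
$$|\Delta_{g_i}(A)|\le2\sqrt{\eta/\rho}=\beta\epsilon^2/16 .$$
There are at most $2K$ such sets $A$, so removing them lowers $\Phi$ by at most $\epsilon/2$. The two new pairs add
$$|\Delta_g(E_+)|+|\Delta_g(E_-)|\ge|\Delta_g(h'-h)|\ge\epsilon .\qquad∎$$

By induction, after $m$ executions of step 4 we have $m\epsilon/2\le\Phi\le1/\beta$, and hence $k=2m\le K$. So step 4 occurs at most $2/(\beta\epsilon)\le1/\eta$ times.

The score of the current model never decreases, because step 4 only adds nonnegative terms to $\Psi$. Also $U(h)\le\Psi(h)\le U(h)+4\rho K=U(h)+\alpha$. It follows that $U(h)\ge U(h^0)-\alpha$ throughout. Since $\Psi\in[0,2]$, step 3 adopts a candidate at most $2/\eta$ times. This proves (a).

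**Part (b).** Run the procedure on the empirical utilities and disparities, with parameters $\alpha/2$, $\beta/2$, and $\epsilon/2$. Let $\eta$ and $K$ be the resulting constants. Start from the empirically best model in $\mathcal H$, and present empirical $(\epsilon/2,\eta)$-LDAs from $\mathcal H$ until none remains, for at most $T=\lceil3/\eta\rceil$ rounds.

The effect of a round on $h$ and on the sets $C_i$ is determined by a model in $\mathcal H$ and one of at most $4K+1$ choices. The output therefore lies in a set $\mathcal F\supseteq\mathcal H$ that is fixed before sampling and satisfies
$$\log|\mathcal F|=O\bigl(T\log(K|\mathcal H|)\bigr).$$

Apply Lemma 3 to $\mathcal F$. Empirical utility is affine and lies in $[0,1]$, so part (a) applies, and the procedure stops with no empirical LDA remaining. Since $\epsilon-\eta\ge\epsilon/2$, the output has no true $(\epsilon,0)$-LDA in $\mathcal H$. Its true utility is at least $U^*-\alpha/2-\eta\ge U^*-\alpha$. Each round adds $O(K)$ gates to a circuit computing $h$ and the sets $C_i$, which gives the size bound. ∎

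### C.2 Proof of Theorem 5

Consider the finite zero-sum game in which the firm picks a model of utility at least $U^*-\alpha$, an opponent picks a group, and the firm loses if that group has a claim. By the minimax theorem, it suffices to fix a distribution $\pi$ over groups and find a random model that loses with probability at most $\delta$ against an independent draw from $\pi$.

Draw $g_1,g_2,\dots$ independently from $\pi$, and put $\lambda=4M/\alpha$. Let $h_m\in\mathcal H$ minimize
$$Q_m(h)=-\lambda U(h)+\sum_{i=1}^m\Delta_{g_i}(h),$$
with ties broken in a fixed order. For $m\le2M$, we have $U(h_m)\ge U^*-2m/\lambda\ge U^*-\alpha$.

**A claim implies instability.** Let $Z_m=\Delta_{g_{m+1}}(h_m)-\Delta_{g_{m+1}}(h_{m+1})$. By the optimality of $h_m$ and $h_{m+1}$,
$$Z_m\ge Q_{m+1}(h_m)-Q_{m+1}(h_{m+1})\ge0 .$$
If $g_{m+1}$ has a claim against $h_m$ based on $h'\in\mathcal H$, then
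$$Z_m\ge Q_{m+1}(h_m)-Q_{m+1}(h')\ge\epsilon-(\lambda+m)\eta\ge\epsilon/2 .$$
So the probability $p_m$ of such a claim satisfies $\epsilon p_m/2\le\mathbf EZ_m$.

**Instability is rare.** Let $J_m=\mathbf E\,\frac1m\sum_{i\le m}\Delta_{g_i}(h_m)$. By symmetry, $\mathbf E\,\Delta_{g_{m+1}}(h_{m+1})=J_{m+1}$.

Let $f_g(x)=\mathbf P[x\mid g]/\mathbf P[x]$. In the $L^2$ space of the feature distribution, $\mathtt{SR}_g(h)=\langle f_g,h\rangle$, $\|h\|\le1$, and $\|f_g\|^2\le1/\beta$. By Cauchy–Schwarz and the independence of the $g_i$,
$$\mathbf E\,\Delta_{g_{m+1}}(h_m)-J_m=\mathbf E\Bigl\langle\frac1m\sum_{i\le m}f_{g_i}-\mathbf E_{g\sim\pi}f_g,\ h_m\Bigr\rangle\le\frac1{\sqrt{\beta m}} .$$
Hence $\mathbf EZ_m\le(\beta m)^{-1/2}+J_m-J_{m+1}$. Averaging over $m=M,\dots,2M-1$ and using $|J_m|\le1$ gives
$$\frac\epsilon2\cdot\frac1M\sum_{m=M}^{2M-1}p_m\le\frac1{\sqrt{\beta M}}+\frac2M\le\frac3{\sqrt{\beta M}}\le\frac{\epsilon\delta}2 .$$
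The model $h_m$, with $m$ uniform in this range, has the required property. ∎
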